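\documentclass[letterpaper,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\def\P{{\mathsf P}}
\def\E{{\mathsf E}}
\newcommand{\e}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}

\title{Randomly Hashed Sources over Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two discrete memoryless sources are to be sent losslessly over a discrete
memoryless broadcast channel with positive capacity to each receiver, and both
receivers are given a hash of the source pair for free. The hash function is
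drawn uniformly from all functions of a given rate, and the code may depend on
it. It is shown that the hash saves no bandwidth except by letting one receiver
decode both sources: the optimal bandwidth ratio is the smallest of its value
without the hash and two single-letter expressions. The same argument gives, in
terms of the capacity region, the worst-case bandwidth of information-stable
sources with memory whose entropy rates and common-part rate are prescribed,
provided that the joint entropy rate exceeds both marginal rates. Separate source
and channel coding achieves this bandwidth, and a source that is uniform on a
random graph almost surely requires it. For any number of receivers, the
bandwidth with a hash has a multiletter formula, which becomes single-letter for
independent sources over deterministic channels. The converses rest on a lemma
that compresses an arbitrary decoder to a small sample of codewords.
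\end{abstract}

\section{Introduction}

Consider a discrete memoryless source $S=(S_1,S_2)\sim p(s_1,s_2)$ and a discrete
memoryless broadcast channel (DM-BC) $p(y_1,y_2|x)$. All alphabets are finite, and
we assume throughout that the channel to each receiver has positive capacity. Fix
a rate $0\le r<H(S)$ and let $J=\lceil 2^{nr}\rceil$. A \emph{random hash} is a
function $\phi:\cS^n\to[1:J]$ whose values are independent and uniform. The
function is revealed to all terminals before the code is designed. The encoder
maps $S^n=(S_1^n,S_2^n)$ to a channel input $X^N$. Decoder $j$ observes $Y_j^N$, is
told $\phi(S^n)$ at no cost, and must reproduce $S_j^n$. Let $P_c(\phi,N)$ be the
largest probability, over all codes, that both decoders are correct. The optimal
\emph{bandwidth ratio} is
\begin{equation*}
\kappa(r)\triangleq\inf\bigl\{\kappa>0:\ \E P_c(\phi,\lceil\kappa n\rceil)\to1
\text{ as }n\to\infty\bigr\},
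\end{equation*}
where the expectation is over $\phi$.

The case $r=0$ is the problem of Han and Costa~\cite{HanCosta}, whose sufficient
condition was corrected by Kramer and Nair~\cite{KramerNair}. Necessary conditions
appear in \cite{Gohari,KramerLiangShamai,KhezeliChen}, and Khezeli and
Chen~\cite{KhezeliChen} settle the case of sources that are conditionally
independent given their common part. No computable expression for $\kappa(0)$ is
known in general. Even for independent messages, Marton's inner
bound~\cite{Marton} has recently been shown not to be tight~\cite{HuangLiuLiu},
and the characterization of the capacity region by Salek and
Smith~\cite{SalekSmith} needs unbounded auxiliary alphabets.

Two ingredients of the Han--Costa scheme are random hashing and the common part
of G\'acs, K\"orner, and Witsenhausen~\cite{GacsKorner,Witsenhausen}. Minero and
Kim~\cite{MineroKim} showed that both can be removed without weakening the
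sufficient condition, and concluded that the common part has no special role.
Their result concerns one coding scheme. It suggests two questions about all
codes, which to our knowledge have not been asked. Is a random hash of the source
pair worth anything even when it is delivered for free? And if we are told only
the entropies of a source, does its common part affect the bandwidth that we can
guarantee? The questions are related, because conditioning on a hash adds
correlation of the most unstructured kind.

This paper answers both for general two-receiver channels. A free hash is worth
nothing until its rate reaches a threshold, and beyond the threshold it is optimal
for one receiver to decode both sources (Theorem~\ref{thm:hash}). The common part,
on the other hand, does matter. In the worst case over sources with memory, it is
the only part of the correlation that can be used, unless one receiver decodes
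both sources (Theorem~\ref{thm:worst}). Both results are exact and come with
exponentially strong converses. They are stated in terms of $\kappa(0)$ and of the
capacity region, respectively, and their proofs do not evaluate either.

The closest earlier result concerns the noiseless network of Gray and
Wyner~\cite{GrayWyner}. Working with Kolmogorov complexity,
Muchnik~\cite{Muchnik} and Chernov \textit{et al.}~\cite{Chernov} constructed
pairs of strings that can be described only by ignoring their correlation or by
revealing both strings to one receiver. Their argument counts coverings of a
bipartite graph by rectangles. Theorem~\ref{thm:worst} carries this phenomenon to
every DM-BC, where such coverings are not available. Choi and
Pradhan~\cite{ChoiPradhan} also model correlated messages by a bipartite graph.
They give conditions under which \emph{some} graph with given parameters can be
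broadcast, and note that this guarantees nothing about other graphs with the same
parameters. Theorem~\ref{thm:worst} determines the bandwidth at which \emph{all} of
them can be.

The main tool is a decoder compression lemma, valid for a single use of any finite
channel. It replaces a decoder by two short lists. One contains candidates for the
entire source. The other is obtained by a vote among a small sample of the
codewords, and its description is too short to be adapted to the hash function.
The principle that a rule determined by a small subsample must generalize is due
to Littlestone and Warmuth~\cite{LittlestoneWarmuth}. Sampling codewords and then
counting the samples is also how Han and Verd\'u~\cite{HanVerdu} prove the converse
for identification.

Section~II recalls the coding theorem for degraded message sets. Section~III
states the results, and Sections~IV and~V prove the three theorems. Section~VI
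discusses their scope and shows what changes with three receivers. Logarithms are
to base~2, and the remaining notation follows~\cite{ElGamalKim}.

\section{K\"orner and Marton's Coding Theorem}

Let $\cC$ be the capacity region of the DM-BC for a common message of rate $R_0$
and private messages of rates $R_1$ and $R_2$. The bandwidth needed for a
nonnegative rate triple is
\begin{equation*}
\tau(R_0,R_1,R_2)\triangleq\inf\{\kappa>0:\ (R_0,R_1,R_2)\in\kappa\,\cC\}.
\end{equation*}
The function $\tau$ is finite, homogeneous, subadditive, and nondecreasing in each
argument, and is therefore continuous. A code for independent uniform messages can
carry indices with any joint distribution: add independent uniform cyclic shifts to
the indices, and then fix the best shifts. Two faces of $\cC$ have a single-letter
description.

\begin{thm}[\cite{KornerMarton}, {\cite[Sec.~8.1]{ElGamalKim}}]
\label{thm:KM}
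A nonnegative triple $(R_0,R_1,0)$ belongs to $\cC$ if and only if
\begin{align*}
R_0&\le I(U;Y_2),\\
R_0+R_1&\le I(U;Y_2)+I(X;Y_1|U),\\
R_0+R_1&\le I(X;Y_1)
\end{align*}
for some $p(u,x)$. It suffices to take $|\mathcal U|\le|\cX|+1$. The face $R_1=0$
is described symmetrically.
\end{thm}

Given numbers $0\le h_1,h_2\le h$, we write
\begin{equation}
\label{eq:tau}
\tau_1\triangleq\tau(h_2,\,h-h_2,\,0),\qquad
\tau_2\triangleq\tau(h_1,\,0,\,h-h_1).
\end{equation}
Both can be computed from Theorem~\ref{thm:KM}. For sources with marginal
entropies $h_1,h_2$ and joint entropy $h$, the ratio $\tau_j$ is what separate
coding needs to deliver both sources to receiver $j$ while the other receiver
obtains its own.

\section{The Value of a Hash and of a Common Part}

Our first result determines $\kappa(r)$ from $\kappa(0)$.

\begin{thm}
\label{thm:hash}
Let $0\le r<H(S_1,S_2)$, $h=H(S_1,S_2)-r$, and $h_j=\min\{H(S_j),h\}$. Then
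\begin{equation*}
\kappa(r)=\min\{\kappa(0),\tau_1,\tau_2\}.
\end{equation*}
Moreover, if $0<\kappa<\kappa(r)$, there is a $\gamma>0$ such that
$\E P_c(\phi,\lceil\kappa n\rceil)\le2^{-\gamma n}$ for all large $n$.
\end{thm}

\emph{Remark 1:} The quantities $\tau_1$ and $\tau_2$ are continuous and
nonincreasing in $r$, and are at least $\kappa(0)$ at $r=0$. Hence
$\kappa(r)=\kappa(0)$ on an interval $[0,r^*]$, and
$\kappa(r)=\min\{\tau_1,\tau_2\}$ afterwards. The threshold $r^*$ is positive
exactly when $\min\{\tau_1,\tau_2\}>\kappa(0)$ at $r=0$.

\emph{Remark 2:} The following cases illustrate the theorem and its hypothesis.
\begin{itemize}
\item[a)] \textit{The Blackwell channel}: The input selects $(Y_1,Y_2)$ from
$\{(0,0),(0,1),(1,1)\}$. Each receiver has capacity one, and one common bit can be
sent per channel use. Thus $\tau_1=\tau_2=h$, and for every source
\begin{equation*}
\kappa(r)=\min\{\kappa(0),\,H(S_1,S_2)-r\}.
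\end{equation*}
Han and Costa's example is the source uniform on the same three pairs, for which
$\kappa(0)=1$. For this source a free hash of up to $\log3-1\approx0.585$ bit per
symbol is useless. For two independent fair bits, $\kappa(0)=2/\log3$ by
\cite{Marton}, and the threshold is $2-2/\log3\approx0.738$.

\item[b)] \textit{The Gray--Wyner network}: Suppose that there is a common
noiseless link of rate $c_0$ and private links of rates $c_1$ and $c_2$. Then $\cC$
is given by $R_0+R_j\le c_0+c_j$, $j=1,2$, and $R_0+R_1+R_2\le c_0+c_1+c_2$. With
the hash, the closure of the set of sufficient link rates per source symbol is the
union of the Gray--Wyner region~\cite{GrayWyner} and the two sets
\begin{equation*}
\{c_0+c_1\ge h,\ c_0+c_2\ge h_2\},\qquad\{c_0+c_2\ge h,\ c_0+c_1\ge h_1\}.
\end{equation*}
To see this for arbitrary real rates, apply the theorem to links of
$\lceil mc_i\rceil+1$ bits at bandwidth ratio $1/m$, and let $m\to\infty$.

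\item[c)] \textit{Linear hashes}: Pairwise independence of the hash values is
enough for Slepian--Wolf coding, but not for Theorem~\ref{thm:hash}. Let $S_1$ and
$S_2$ be independent fair bits, let $0<r<1$, and use the hash
$M_1S_1^n+M_2S_2^n+v$ over the binary field. Here $M_1,M_2,v$ are uniformly random
and have $\lceil nr\rceil$ rows. With high probability both matrices have full row
rank. Given the hash, $M_1S_1^n$ determines $M_2S_2^n$, so the rates $(r,1-r,1-r)$
suffice. On the Blackwell channel, time sharing then achieves the ratio
$r+2(1-r)/\log3$, which is strictly below $\kappa(r)$. A linear hash helps because
it creates a common part.
\end{itemize}

We turn to the second question, and now allow sources with memory.

\begin{defn}
A \emph{general source} is a sequence of pairs $(S_{1,n},S_{2,n})$ of
finite-valued random variables. Let $K_n$ be their common part, that is, the finest
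random variable that is a function of each. The source has \emph{profile}
$(h_0,h_1,h_2,h)$ if
\begin{equation*}
-\tfrac1n\log p(K_n),\quad-\tfrac1n\log p(S_{1,n}),\quad
-\tfrac1n\log p(S_{2,n}),\quad-\tfrac1n\log p(S_{1,n},S_{2,n})
\end{equation*}
converge in probability to $h_0,h_1,h_2,h$, respectively. At bandwidth ratio
$\kappa$, the $n$th pair is sent in $\lceil\kappa n\rceil$ channel uses, with no
hash, by a code designed for that source.
\end{defn}

Suppose that
\begin{equation}
\label{eq:profile}
h_0\ge0,\qquad\max\{h_1,h_2\}<h\le h_1+h_2-h_0,
\end{equation}
and put $r=h_1+h_2-h_0-h$. This is the part of the mutual information that the
common part does not account for. Let $\cT_n$ be the set of triples
$(w_0,w_1,w_2)$ of binary strings of lengths $\lceil nh_0\rceil$,
$\lceil n(h_1-h_0)\rceil$, and $\lceil n(h_2-h_0)\rceil$. Form
$\cB_n\subseteq\cT_n$ by keeping each triple independently with probability
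$1/\lceil2^{nr}\rceil$. Once these sets are fixed, the \emph{random graph source}
draws $(W_0,W_1,W_2)$ uniformly from $\cB_n$ and sets $S_{j,n}=(W_0,W_j)$. If
$\cB_n$ is empty, the $n$th pair is taken to be constant.

\begin{thm}
\label{thm:worst}
Assume \eqref{eq:profile}, and let
\begin{equation*}
\kappa^*\triangleq\min\{\tau(h_0,\,h_1-h_0,\,h_2-h_0),\ \tau_1,\ \tau_2\}.
\end{equation*}
\begin{itemize}
\item[a)] Every general source with profile $(h_0,h_1,h_2,h)$ can be sent with
vanishing error probability at every ratio $\kappa>\kappa^*$ by separate source
and channel coding.
\item[b)] With probability one, the random graph source has this profile, and at
every ratio $0<\kappa<\kappa^*$ the success probability of its best code tends to
zero exponentially in $n$.
\end{itemize}
\end{thm}

\emph{Remark 3:} In particular, separation is almost surely optimal for the random
graph source over any given DM-BC. The first term of $\kappa^*$ depends on the
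correlation only through the common part. For example, take the Blackwell channel
with $h_1=h_2=1$ and $h=3/2$. If $h_0=0$, then $\kappa^*=2/\log3\approx1.262$, just
as for independent sources. If $h_0>0$, then
$\kappa^*\le h_0+2(1-h_0)/\log3$, which is strictly smaller and is about $1.131$
at $h_0=1/2$.

\emph{Remark 4:} The random graph source has memory, and this is essential. A
memoryless source can be split into segments, which allows time sharing among the
three rate triples in $\kappa^*$. Take the profile $(0,1,1,3/2)$ and the network of
Remark~2b with link rates $(1/2,3/4,1/2)$, the midpoint of $(0,1,1)$ and
$(1,1/2,0)$. Every memoryless source with this profile has $\kappa(0)\le1$, whereas
$\kappa^*=\min\{8/7,6/5,3/2\}=8/7$. For the same reason, Theorem~\ref{thm:worst}b
cannot be obtained by treating $(S_{1,n},S_{2,n})$ as one letter in the necessary
conditions of \cite{Gohari,KramerLiangShamai,KhezeliChen}, since those conditions
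allow coding over independent repetitions of the letter.

Theorem~\ref{thm:hash} follows from a result for $L$ receivers. Let
$S=(S_1,\dots,S_L)$ be memoryless, let receiver $j$ want $S_j^n$, and let every
receiver be told $\phi(S^n)$. Define $P_c$ and $\kappa(r)$ as before. For
$\cD\subseteq[1:L]$ and $\e>0$, consider the encoders $\cS^n\to\cX^N$, of any
lengths $n$ and $N$, that satisfy
\begin{equation}
\label{eq:equiv}
H(S_j^n|Y_j^N)\le n\e\quad(j\notin\cD),\qquad
H(S^n|Y_j^N)\le n(r+\e)\quad(j\in\cD).
\end{equation}
Let $\kappa_\cD(r)$ be the limit, as $\e\downarrow0$, of the infimum of $N/n$ over
these encoders. No hash function appears in this definition.

\begin{thm}
\label{thm:L}
For any number of receivers and $0\le r<H(S)$,
\begin{equation*}
\kappa(r)=\min_{\cD\subseteq[1:L]}\kappa_\cD(r).
\end{equation*}
If $0<\kappa<\kappa(r)$, there is a $\gamma>0$ such that
$\E P_c(\phi,\lceil\kappa n\rceil)\le2^{-\gamma n}$ for all large $n$.
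\end{thm}

Thus it is optimal for each receiver either to ignore the hash or to decode all the
sources. In the following case the formula can be evaluated completely.

\begin{prop}
\label{prop:det}
Suppose that $S_1,\dots,S_L$ are mutually independent and nonconstant, and that
each $Y_j$ is a function of $X$. Then $\kappa(r)$ is the infimum of all $\kappa>0$
such that, for some $\cD\subseteq[1:L]$ and some $p(x)$,
\begin{equation}
\label{eq:det}
\begin{aligned}
\sum_{j\in\cI}H(S_j)&\le\kappa H(Y_\cI)&&\text{for all nonempty }
\cI\subseteq[1:L]\setminus\cD,\\
H(S)-r&\le\kappa H(Y_j)&&\text{for all }j\in\cD,
\end{aligned}
\end{equation}
where $Y_\cI=(Y_j:j\in\cI)$.
\end{prop}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Proofs of Theorems \ref{thm:hash} and \ref{thm:L}}

The idea of the converse is as follows. Given the hash value, the source lies in
one bin, which is a random set of about $2^{n(H(S)-r)}$ typical tuples. We cannot
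take a union bound over all decoders, because a decoder is a table indexed by
$\cY_j^N$ and may be much larger than the bin. We show instead that, whenever the
output does not nearly identify the whole tuple, the decoder can be replaced by one
described by a small fraction of the bin. There are too few such decoders for any
of them to fit one bin much better than the others. They can therefore be used
without knowing the hash value.

The first two steps concern a single use of a finite channel $W(y_1,\dots,y_L|x)$
with marginals $W_j$, and a finite set $\cT$ of tuples $s=(s_1,\dots,s_L)$. We write
$\P_x$ for probability when the input is $x$. Fix a real number $t\ge2$ and put
$\ell=t^3$.

\begin{defn}
A \emph{sample} of length $k$ is a sequence
$\sigma=\bigl((s^{(i)},x^{(i)})\bigr)_{i=1}^k\in(\cT\times\cX)^k$. Its \emph{voting
decoder} for receiver $j$ is
\begin{equation*}
\Lambda_j^\sigma(y)\triangleq\Bigl\{v:\ \sum_{i:\,s_j^{(i)}=v}W_j(y|x^{(i)})
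>\frac1\ell\sum_{i=1}^kW_j(y|x^{(i)})\Bigr\}.
\end{equation*}
\end{defn}
This list has at most $\ell$ elements. For a given channel and $\ell$, it is
determined by $\sigma$.

\emph{Decoder compression}: For $\cB\subseteq\cT$, let
\begin{equation*}
V(\cB)\triangleq\max_{f,g_1,\dots,g_L}\ \sum_{s\in\cB}
\P_{f(s)}\{g_j(Y_j)=s_j\text{ for all }j\},
\end{equation*}
where the maximum is over encoders $f:\cB\to\cX$ and decoders $g_j$.

\begin{lem}
\label{lem:compress}
Let $|\cB|=m\ge1$ and $k\ge1$. There are an encoder $f$, a sample $\sigma$ of length
$k$, and lists $\Gamma_j(y)\subseteq\cB$ of size at most $\ell$ such that
\begin{equation*}
V(\cB)\le\sum_{s\in\cB}\P_{f(s)}\bigl\{s\in\Gamma_j(Y_j)\text{ or }
s_j\in\Lambda_j^\sigma(Y_j),\text{ for each }j\bigr\}
+L\Bigl(\frac{2m}{t}+\frac{4m^2}{t^2k}\Bigr).
\end{equation*}
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\emph{Removing the hash}: Let the source be uniform on $\cT$, and let
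$\phi:\cT\to[1:J]$ be a uniformly random function. Let $P_\cT(\phi)$ be the best
success probability when all receivers know the hash value. Let $Q_\cD$ be the best
success probability in the following problem, which has no hash. Each receiver
$j\notin\cD$ must output a list of size at most $\ell$ containing $s_j$, and each
receiver $j\in\cD$ must output a list of size at most $J\ell$ containing $s$.

\begin{lem}
\label{lem:remove}
If $2\le t\le|\cT|/J$, then
\begin{equation*}
\E P_\cT(\phi)\le(\log e)\sum_{\cD\subseteq[1:L]}Q_\cD
+\frac{2^{L+1}\log(|\cT||\cX|)+10L}{t}.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Put $\mu=|\cT|/J$ and $k=\lceil\mu/t\rceil$, so that $\mu/t\le k\le2\mu/t$. Each bin
$\cB(b)=\phi^{-1}(b)$ contains each tuple independently with probability $1/J$. The
code can be optimized separately for each bin, so
$P_\cT(\phi)=\sum_bV(\cB(b))/|\cT|$. Writing $\cB=\cB(1)$, we obtain
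\begin{equation}
\label{eq:bin}
\E P_\cT(\phi)=\E V(\cB)/\mu.
\end{equation}

Fix $\cD$ and a sample $\sigma$ of length $k$. Let $\Gamma=(\Gamma_j:j\in\cD)$ range
over all list decoders whose lists are subsets of $\cT$ of size at most $\ell$.
Define
\begin{align*}
q_\Gamma(s)&\triangleq\max_x\P_x\bigl\{s\in\Gamma_j(Y_j)\text{ for all }j\in\cD,\
s_j\in\Lambda_j^\sigma(Y_j)\text{ for all }j\notin\cD\bigr\},\\
Z_{\cD,\sigma}(\cB)&\triangleq\max_\Gamma\sum_{s\in\cB}q_\Gamma(s).
\end{align*}
The event in Lemma~\ref{lem:compress} is a union over $\cD$ of events of this form.
We have $\E|\cB|=\mu$, $\E|\cB|^2\le\mu+\mu^2\le2\mu^2$, and $V(\emptyset)=0$. Hence
\begin{equation}
\label{eq:V}
\E V(\cB)\le\sum_\cD\E\max_\sigma Z_{\cD,\sigma}(\cB)+\frac{10L\mu}{t}.
\end{equation}

We first bound the mean of $Z=Z_{\cD,\sigma}(\cB)$ for fixed $\cD$ and $\sigma$.
Given $\phi$, choose an optimal $\Gamma^{(b)}$ for each bin, and form one list code
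on all of $\cT$. Encode $s\in\cB(b)$ by an input attaining $q_{\Gamma^{(b)}}(s)$.
Receiver $j\notin\cD$ outputs $\Lambda_j^\sigma(Y_j)$, and receiver $j\in\cD$ outputs
$\bigcup_b\Gamma_j^{(b)}(Y_j)$. No receiver uses the hash value. Therefore
$\sum_bZ_{\cD,\sigma}(\cB(b))\le|\cT|Q_\cD$ for every $\phi$, and so
\begin{equation}
\label{eq:mean}
\E Z\le\mu Q_\cD.
\end{equation}

Next we use the self-bounding inequality~\cite[Thm.~6.12]{BLM}. It applies to a
nonnegative function $Z$ of independent variables for which there are functions
$Z_s$, not depending on the $s$th variable, with $0\le Z-Z_s\le1$ and
$\sum_s(Z-Z_s)\le Z$. It states that $\ln\E e^{\lambda Z}\le(e^\lambda-1)\E Z$ for
all real $\lambda$. Here the variables are the indicators of the events
$\{s\in\cB\}$, and $Z_s=Z_{\cD,\sigma}(\cB\setminus\{s\})$. If $\Gamma$ is optimal
for $\cB$, then $0\le Z-Z_s\le q_\Gamma(s)$ for $s\in\cB$, while $Z=Z_s$ for
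$s\notin\cB$. Both hypotheses follow. Taking $\lambda=\ln2$ and using
\eqref{eq:mean} gives $\E2^Z\le e^{\mu Q_\cD}$.

There are $(|\cT||\cX|)^k$ samples, so Jensen's inequality yields
\begin{equation*}
\E\max_\sigma Z_{\cD,\sigma}(\cB)\le\log\sum_\sigma\E2^{Z_{\cD,\sigma}(\cB)}
\le\frac{2\mu}{t}\log(|\cT||\cX|)+\mu Q_\cD\log e.
\end{equation*}
Substituting this into \eqref{eq:V} and using \eqref{eq:bin} proves the lemma.
\end{IEEEproof}

\emph{From lists to equivocations}: We return to the DM-BC. The next lemma is an
application of the blowing-up method~\cite{AhlswedeGacsKorner,MartonBlowup}. Kosut
and Kliewer~\cite{KosutKliewer} use that method in a similar way to prove an
exponentially strong converse for broadcasting independent messages.

\begin{lem}
\label{lem:blow}
Let $n\to\infty$ along any subsequence. Let the source be a string of $O(n)$
independent symbols. For each $j$, let $T_j$ be a string whose $i$th symbol is a
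function, possibly depending on $i$, of the $i$th source symbol. All symbol
alphabets are fixed and finite. Suppose that a code with $N=O(n)$ channel uses and
list sizes $\ell_1,\dots,\ell_L$ puts $T_j$ in the list of receiver $j$, for all $j$
at once, with probability $2^{-o(n)}$. Then there is an encoder with the same $N$
such that
\begin{equation*}
H(T_j|Y_j^N)\le\log\ell_j+o(n)\qquad\text{for all }j.
\end{equation*}
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\emph{Converse for Theorem \ref{thm:L}}: Let $N=\lceil\kappa n\rceil$, and suppose
that no $\gamma>0$ satisfies $\E P_c(\phi,N)\le2^{-\gamma n}$ for all large $n$. Then
$\E P_c(\phi,N)=2^{-o(n)}$ along a subsequence, to which we restrict $n$. We show
that $\kappa\ge\min_\cD\kappa_\cD(r)$.

Conditioned on its type, $S^n$ is uniform on a type class $\cT$. Hence
\begin{equation*}
P_c(\phi,N)\le\sum_\cT\P\{S^n\in\cT\}\,P_\cT(\phi),
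\end{equation*}
where $P_\cT$ refers to the $N$-fold channel. There are polynomially many types, so
for some $\eta=2^{-o(n)}$ there is a type class with $\P\{S^n\in\cT\}\ge\eta$ and
$\E P_\cT(\phi)\ge\eta$. The first inequality forces the type to converge to the
source distribution. Thus $|\cT|/J=2^{n(H(S)-r)+o(n)}$, which grows exponentially.
Choose
\begin{equation}
\label{eq:t}
t=\frac2\eta\Bigl(2^{L+1}\log\bigl(|\cT||\cX|^N\bigr)+10L\Bigr)=2^{o(n)}.
\end{equation}
For large $n$, Lemma~\ref{lem:remove} applies and gives a set $\cD$ with
$Q_\cD\ge\eta/(2^{L+1}\log e)$. Passing to a further subsequence, we may take $\cD$
to be fixed.

Extend the corresponding encoder arbitrarily outside $\cT$. For the memoryless
source, the resulting list code succeeds with probability at least
$\eta Q_\cD=2^{-o(n)}$. Its list sizes are $t^3=2^{o(n)}$ for $j\notin\cD$ and
$Jt^3=2^{nr+o(n)}$ for $j\in\cD$. Apply Lemma~\ref{lem:blow} with $T_j=S_j^n$ for
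$j\notin\cD$ and $T_j=S^n$ for $j\in\cD$. For every $\e>0$, it gives encoders that
satisfy \eqref{eq:equiv} when $n$ is large. Since $N/n\to\kappa$, we conclude that
$\kappa_\cD(r)\le\kappa$.

\emph{Achievability for Theorem \ref{thm:L}}: Fix $\cD$, $\e$, and an encoder of
lengths $(n_0,N_0)$ satisfying \eqref{eq:equiv}. Apply it to consecutive blocks of a
long source sequence $S^n$. The pairs of source and output blocks are then
independent and identically distributed. Send the fewer than $n_0$ leftover symbols
reliably to all receivers in $o(n)$ channel uses.

In addition, send receiver $j$ an independent random hash of rate $2\e$ by a
point-to-point code. This is a hash of $S_j^n$ if $j\notin\cD$, and of $S^n$ if
$j\in\cD$. A receiver outside $\cD$ now has a random bin index of $S_j^n$ of rate
$2\e$. Together with $\phi(S^n)$, a receiver in $\cD$ has a random bin index of $S^n$
of rate $r+2\e$. These rates exceed the conditional entropies per source symbol in
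\eqref{eq:equiv}. By the random binning proof of the Slepian--Wolf
theorem~\cite{SlepianWolf}, \cite[Ch.~10]{ElGamalKim}, the error probability
averaged over all the hash functions tends to zero. If $C_j>0$ is the capacity to
receiver $j$, we obtain
\begin{equation*}
\kappa(r)\le\frac{N_0}{n_0}+2\e\sum_j\frac1{C_j}.
\end{equation*}
Taking the infimum over encoders and letting $\e\downarrow0$ gives
$\kappa(r)\le\kappa_\cD(r)$. This proves Theorem~\ref{thm:L}.

\emph{Evaluation for two receivers}: The quantity $\kappa_\emptyset(r)$ does not
depend on $r$, and $\kappa_\cD(0)\ge\kappa_\emptyset(0)$ for every $\cD$.
Theorem~\ref{thm:L} at $r=0$ therefore gives $\kappa_\emptyset(r)=\kappa(0)$.

Suppose that $1\in\cD$, and take an encoder satisfying \eqref{eq:equiv}. Let
$U=S_2^n$ if $2\notin\cD$, and $U=S^n$ if $2\in\cD$. In both cases
$U\to X^N\to(Y_1^N,Y_2^N)$ is a Markov chain, and
\begin{equation}
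\label{eq:three}
\begin{aligned}
I(U;Y_2^N)&\ge n(h_2-\e),\\
I(U;Y_2^N)+I(X^N;Y_1^N|U)&\ge n(h-2\e),\\
I(X^N;Y_1^N)&\ge n(h-\e).
\end{aligned}
\end{equation}
The first and third inequalities follow directly from \eqref{eq:equiv}. If
$2\in\cD$, the second holds because $I(U;Y_2^N)\ge n(h-\e)$. If $2\notin\cD$, it
follows from the third and from
\begin{equation*}
I(U;Y_2^N)\ge H(U)-n\e\ge I(U;Y_1^N)-n\e.
\end{equation*}
Now apply Theorem~\ref{thm:KM} to the $N$-fold channel, whose capacity region is
$N\cC$. It gives $\tau(R_0,R_1,0)\le N/n$ for $R_0=(h_2-2\e)^+$ and
$R_0+R_1=(h-2\e)^+$. By continuity of $\tau$, we have $\kappa_\cD(r)\ge\tau_1$.
Symmetrically, $\kappa_{\{2\}}(r)\ge\tau_2$. Hence
$\kappa(r)\ge\min\{\kappa(0),\tau_1,\tau_2\}$.

For the reverse inequality, ignoring the hash gives $\kappa(r)\le\kappa(0)$. If
$H(S_2)<h$, describe $S_2^n$ by a common message of rate $h_2+\e$, and send receiver 1
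an independent random hash of $S^n$ of rate $h-h_2+\e$. Receiver 1 then knows $S_2^n$
and a random bin index of total rate $r+h-h_2+\e=H(S_1|S_2)+\e$, so it recovers
$S_1^n$. If $H(S_2)\ge h$, then $h_2=h$, and an independent random hash of rate $h+\e$
sent as a common message lets both receivers recover $S^n$. In either case, letting
$\e\downarrow0$ gives $\kappa(r)\le\tau_1$. Symmetrically, $\kappa(r)\le\tau_2$. The
exponential bound is part of Theorem~\ref{thm:L}, so Theorem~\ref{thm:hash} is
proved.

\section{Proof of Theorem \ref{thm:worst}}

\emph{Achievability}: Suppose that $-\frac1n\log p(A_n|B_n)\to a$ in probability.
For each value of $B_n$, at most $2^{n(a+\e)}$ values of $A_n$ have conditional
probability at least $2^{-n(a+\e)}$. An index of rate $a+\e$ therefore describes
$A_n$, with vanishing error, to a decoder that knows $B_n$.

Describe $K_n$, and then each $S_{j,n}$ given $K_n$. This uses rates arbitrarily
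close to $(h_0,h_1-h_0,h_2-h_0)$. Alternatively, describe $S_{2,n}$, and then
$S_{1,n}$ given $S_{2,n}$. This uses rates arbitrarily close to $(h_2,h-h_2,0)$. The
third triple is symmetric. Sending the cheapest of the three descriptions by a
channel code proves part a).

\emph{Converse}: Appendix D shows that, with probability one, the random graph
source has the stated profile and $|\cB_n|\ge\mu/2$ for all large $n$. Here
$J=\lceil2^{nr}\rceil$ and $\mu=|\cT_n|/J=\Theta(2^{nh})$.

Identify a triple in $\cT_n$ with the pair $((w_0,w_1),(w_0,w_2))$. Fix
$0<\kappa<\kappa^*$, and consider the $N$-fold channel with
$N=\lceil\kappa n\rceil$. The best success probability for the random graph source
is $V(\cB_n)/|\cB_n|$. Since $\cB_n$ is distributed as a bin of a random hash on
$\cT_n$, equation \eqref{eq:bin} gives $\E V(\cB_n)/\mu=\E P_{\cT_n}(\phi)$. We claim
that this quantity decays exponentially.

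If not, it equals some $\eta=2^{-o(n)}$ along a subsequence. Apply
Lemma~\ref{lem:remove} to $\cT_n$ with $t$ as in \eqref{eq:t}. Along a further
subsequence, $Q_\cD=2^{-o(n)}$ for a fixed $\cD$. A uniform element
$(\bar W_0,\bar W_1,\bar W_2)$ of $\cT_n$ is a string of $O(n)$ independent bits, so
Lemma~\ref{lem:blow} gives encoders with
\begin{align*}
H(\bar W_0,\bar W_j|Y_j^N)&=o(n)&&(j\notin\cD),\\
H(\bar W_0,\bar W_1,\bar W_2|Y_j^N)&\le nr+o(n)&&(j\in\cD).
\end{align*}
There are two cases.
\begin{enumerate}
\item Suppose that $\cD=\emptyset$. Over the $N$-fold channel, use independent random
codebooks for $\bar W_0,\bar W_1,\bar W_2$, and decode each while treating the others
as noise. This achieves
\begin{equation*}
\Bigl(\min_jI(\bar W_0;Y_j^N),\ I(\bar W_1;Y_1^N),\ I(\bar W_2;Y_2^N)\Bigr)
=n(h_0,\,h_1-h_0,\,h_2-h_0)+o(n).
\end{equation*}
Hence $\tau(h_0,h_1-h_0,h_2-h_0)\le\kappa$.
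\item Suppose that $\cD\neq\emptyset$, say $1\in\cD$. We have
$H(\bar W_0,\bar W_2)\ge nh_2$ and $H(\bar W_0,\bar W_1,\bar W_2)\ge n(h+r)$. The
derivation of \eqref{eq:three} used no other property of the source. It applies
with $U=(\bar W_0,\bar W_2)$ if $2\notin\cD$, and with $U$ equal to the whole triple
otherwise. Theorem~\ref{thm:KM} then gives $\tau_1\le\kappa$.
\end{enumerate}
Both cases contradict $\kappa<\kappa^*$. Thus $\E V(\cB_n)\le\mu2^{-\gamma n}$ for
some $\gamma>0$ and all large $n$. By Markov's inequality and the Borel--Cantelli
lemma, almost surely $V(\cB_n)/|\cB_n|\le2\cdot2^{-\gamma n/2}$ for all large $n$.
This holds simultaneously for all rational $\kappa<\kappa^*$, with $\gamma$ depending
on $\kappa$. The best success probability is nondecreasing in $N$, so part b)
follows.

\section{Discussion}

The two ingredients that Minero and Kim removed from the Han--Costa scheme behave
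differently when all codes are considered. A fully random hash of the source pair is
dispensable in a strong sense: below the threshold of Remark~1, no code saves
bandwidth with it even when it is free. The common part need not appear in the
sufficient condition, because an auxiliary random variable can absorb it. Yet it
does appear in the bandwidth that can be guaranteed from the profile of a general
source. Any gain of joint coding over $\kappa^*$ must come from structure that the
profile does not record and that the random graph source lacks.

With two receivers, Theorem~\ref{thm:hash} shows that separate coding is optimal
whenever the hash helps at all. This fails with three receivers. Appendix~E gives a
source and a deterministic channel for which $\kappa(0)>1.26$ and $\kappa(1/2)\le1$,
while every separate scheme with the same hash needs a ratio above $1.06$.

Some related problems are not settled here. Theorem~\ref{thm:worst} does not
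determine the worst case over \emph{memoryless} sources with a given profile. Time
sharing bounds that quantity by the minimum of $\tau$ over the triangle spanned by
the three rate triples in $\kappa^*$, and we do not know whether this bound is always
tight. We have also not treated hashes of the individual sources, or different
hashes at different receivers.

\appendices

\section{Proof of Proposition \ref{prop:det}}

Put $h=H(S)-r$. By Theorem~\ref{thm:L}, it suffices to evaluate $\kappa_\cD(r)$ for
each $\cD$.

An encoder satisfying \eqref{eq:equiv} has
$H(Y_\cI^N)\ge n\sum_{j\in\cI}(H(S_j)-\e)$ for $\cI$ disjoint from $\cD$, and
$H(Y_j^N)\ge n(h-\e)$ for $j\in\cD$. For every $\cI$ we also have
$H(Y_\cI^N)\le NH(Y_\cI)$ under the time-averaged input distribution. Letting
$\e\downarrow0$ and using compactness of the set of input distributions shows that
$\kappa=\kappa_\cD(r)$ satisfies \eqref{eq:det} for some $p(x)$.

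Conversely, suppose that \eqref{eq:det} holds. All its left-hand sides are positive,
so an arbitrarily small increase of $\kappa$ makes the inequalities strict. Choose
$\e>0$ such that $\sum_{j\in\cI}(H(S_j)+\e)<\kappa H(Y_\cI)$ and
$h+2\e<\kappa H(Y_j)$ for the same $\cI$ and $j$. Let $X^N$ be i.i.d.\ according to
$p(x)$, with $N=\lceil\kappa n\rceil$.

We use the following case of \cite[Thm.~1]{Yassaee}. If the components $Y_j^N$ of an
i.i.d.\ sequence are binned independently at rates $R_j$, and
$\sum_{j\in\cI}R_j<H(Y_\cI)$ for every nonempty $\cI$, then the expected total
variation distance of the bin indices from independent uniform variables tends to
zero. Apply this to the outputs $j\notin\cD$ with $R_j=(H(S_j)+\e)/\kappa$, and fix
good binnings. A uniform index of at least $n(H(S_j)+\e)$ bits can be mapped to a
sequence whose law is within $o(1)$ of that of $S_j^n$ in total
variation~\cite{HanVerdu}. Since the sources are independent, we obtain maps $g_j$
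such that the law of $(g_j(Y_j^N):j\notin\cD)$ is within $o(1)$ of that of
$(S_j^n:j\notin\cD)$. There is therefore a coupling $p(s^n,x^N)$ of the source and the
i.i.d.\ input under which
\begin{equation*}
\P\{g_j(Y_j^N)=S_j^n\text{ for all }j\notin\cD\}\to1.
\end{equation*}

Draw the codewords $f(s^n)\sim p(x^N|s^n)$ independently. Averaged over $f$, the pair
$(S^n,f(S^n))$ has the law of the coupling, so the receivers outside $\cD$ are correct
with probability tending to one. Receiver $j\in\cD$ lists all $\tilde s^n$ with
$p(\tilde s^n)\ge2^{-n(H(S)+\e)}$ whose codeword produces its output $y_j^N$. With
probability tending to one, the true sequence is listed and
$p(y_j^N)\le2^{-n(h+2\e)}$. Given such a true sequence and output, the expected number
of other listed sequences is at most
\begin{equation*}
\sum_{\tilde s^n:\,p(\tilde s^n)\ge2^{-n(H(S)+\e)}}p(y_j^N|\tilde s^n)
\le2^{n(H(S)+\e)}p(y_j^N)\le2^{n(r-\e)}.
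\end{equation*}
So the list has size at most $2^{nr}+1$ with probability tending to one. Fix an encoder
for which all these events occur with probability $1-o(1)$. Fano's inequality for
lists gives $H(S_j^n|Y_j^N)=o(n)$ for $j\notin\cD$ and $H(S^n|Y_j^N)\le nr+o(n)$ for
$j\in\cD$. Hence $\kappa_\cD(r)\le\kappa$.

\section{Proof of Lemma \ref{lem:compress}}

Let $f,g_1,\dots,g_L$ attain $V(\cB)$. Fix a receiver $j$, and write
\begin{equation*}
w(s,y)=W_j(y|f(s)),\qquad A(y)=\sum_{s\in\cB}w(s,y),
\end{equation*}
so that $\sum_yA(y)=m$. Define
\begin{align*}
\Gamma_j(y)&=\{s\in\cB:\ w(s,y)>A(y)/\ell\},\\
\mathcal G(y)&=\{s\in\cB\setminus\Gamma_j(y):\ s_j=g_j(y)\},\qquad
G(y)=\sum_{s\in\mathcal G(y)}w(s,y).
\end{align*}
Clearly $|\Gamma_j(y)|\le\ell$. Summed over $s\in\cB$, the probability that $g_j$ is
correct while both lists of receiver $j$ fail is
\begin{equation*}
\Delta_j(\sigma)=\sum_{y:\ g_j(y)\notin\Lambda_j^\sigma(y)}G(y).
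\end{equation*}
By the union bound, it suffices to find $\sigma$ for which $\sum_j\Delta_j(\sigma)$ is
at most the last term in the lemma.

Draw $s^{(1)},\dots,s^{(k)}$ independently and uniformly from $\cB$, and let
$x^{(i)}=f(s^{(i)})$. The outputs with $G(y)\le A(y)/t$ contribute at most $m/t$ to
$\Delta_j(\sigma)$. Fix an output with $G(y)>A(y)/t$, and put
\begin{equation*}
\hat A=\sum_{i=1}^kw(s^{(i)},y),\qquad
\hat G=\sum_{i:\,s^{(i)}\in\mathcal G(y)}w(s^{(i)},y).
\end{equation*}
Then $\E\hat A=kA(y)/m$ and $\E\hat G=kG(y)/m$. The variable $\hat G$ is a sum of $k$
independent terms in $[0,A(y)/\ell]$, so its variance is at most
$(A(y)/\ell)\,\E\hat G$. The inequalities of Chebyshev and Markov give
\begin{equation*}
\P\{\hat G\le\tfrac12\E\hat G\}\le\frac{4mA(y)}{\ell kG(y)}\le\frac{4m}{t^2k},
\qquad\P\{\hat A>t\,\E\hat A\}\le\frac1t.
\end{equation*}
If neither event occurs, then, since $t\ge2$,
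\begin{equation*}
\hat G>\frac{kA(y)}{2tm}\ge\frac{\hat A}{2t^2}\ge\frac{\hat A}{\ell}.
\end{equation*}
Every term of $\hat G$ is a vote for $g_j(y)$, so in this case
$g_j(y)\in\Lambda_j^\sigma(y)$. Using $\sum_yG(y)\le m$, we obtain
\begin{equation*}
\E\Delta_j(\sigma)\le\frac mt+m\Bigl(\frac1t+\frac{4m}{t^2k}\Bigr).
\end{equation*}
The distribution of the sample does not depend on $j$. Summing over $j$ and choosing a
sample that does at least as well as the average completes the proof.

\section{Proof of Lemma \ref{lem:blow}}

We use the blowing-up lemma in the following form~\cite{MartonBlowup},
\cite[Ch.~7]{BLM}. If a set has probability at least $\alpha$ under a product
distribution on $m$ coordinates, then for every $u>0$ its Hamming neighborhood of
radius $u+\sqrt{(m/2)\ln(1/\alpha)}$ has probability at least $1-e^{-2u^2/m}$. For
$m=O(n)$ and $\alpha=2^{-o(n)}$, take $u=n^{2/3}$. This gives a radius $d=o(n)$ for
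which all such neighborhoods have probability $1-o(1)$, uniformly.

Let $f$ be the given encoder, and denote the success probability by $2\alpha$. Let
$\cA$ be the set of source strings whose conditional success probability is at least
$\alpha$. Then $\cA$ has probability at least $\alpha$. The new encoder replaces the
source string by a nearest string $a\in\cA$ and sends $f(a)$. With probability
$1-o(1)$, at most $d$ symbols are changed. In that case $T_j$ is within distance $d$ of
the corresponding string $T_j(a)$.

Given $a$, the output $Y_j^N$ has a product distribution. Under it, the outputs whose
list contains $T_j(a)$ have probability at least $\alpha$. With probability $1-o(1)$,
therefore, $Y_j^N$ is within distance $d$ of such an output.

Let receiver $j$ take the union of the lists of all outputs within distance $d$ of
$Y_j^N$, and then add every string within distance $d$ of this union. Hamming balls of
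radius $o(n)$ in length $O(n)$ have size $2^{o(n)}$. The new list thus has size at most
$\ell_j2^{o(n)}$, and it contains $T_j$ with probability $1-o(1)$. Since $T_j$ takes
$2^{O(n)}$ values, Fano's inequality for lists gives
$H(T_j|Y_j^N)\le\log\ell_j+o(n)$.

\section{The Profile of the Random Graph Source}

By \eqref{eq:profile}, we have $h>h_j>h_0$ for $j=1,2$. The size of $\cB_n$ is binomial
with mean $\mu=\Theta(2^{nh})$. The number of its triples with a given $w_0$ is binomial
with mean $\Theta(2^{n(h-h_0)})$, and the number with a given $(w_0,w_j)$ is binomial
with mean $\Theta(2^{n(h-h_j)})$. All these means grow exponentially, and there are
$2^{O(n)}$ counts. By the Chernoff bound and the Borel--Cantelli lemma, almost surely
every count is within a factor of two of its mean for all large $n$. The normalized
self-informations of $W_0$, $S_{1,n}$, $S_{2,n}$, and $(S_{1,n},S_{2,n})$ therefore
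converge to $h_0$, $h_1$, $h_2$, and $h$.

It remains to show that $W_0$ is the common part. This holds if, for each $w_0$, the
bipartite graph $\{(w_1,w_2):(w_0,w_1,w_2)\in\cB_n\}$ is connected. Its sides have sizes
$a_j=\Theta(2^{n(h_j-h_0)})$, and its edge probability is $1/J$. Both
$a_1/J=\Theta(2^{n(h-h_2)})$ and $a_2/J=\Theta(2^{n(h-h_1)})$ grow exponentially.

If the graph is disconnected, some nonempty proper set of vertices has no edge leaving
it. Say that it has $i_1$ and $i_2$ vertices on the two sides. Replacing it by its
complement if necessary, we may assume that $i_1/a_1+i_2/a_2\le1$. The number of
potential edges leaving it is then
\begin{equation*}
i_1(a_2-i_2)+i_2(a_1-i_1)\ge\tfrac12(i_1a_2+i_2a_1).
\end{equation*}
The probability that the graph is disconnected is thus at most
\begin{equation*}
\sum_{(i_1,i_2)\ne(0,0)}\bigl(a_1e^{-a_2/(2J)}\bigr)^{i_1}
\bigl(a_2e^{-a_1/(2J)}\bigr)^{i_2},
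\end{equation*}
which is doubly exponentially small. A union bound over $w_0$ and the Borel--Cantelli
lemma show that, almost surely, $K_n$ is equivalent to $W_0$ for all large $n$.

\section{An Example with Three Receivers}

Let $S_1$ and $S_2$ be independent fair bits, let $S_3=(S_1,S_2)$, and let $r=1/2$. The
channel has input $(X_1,X_2)\in\{0,1\}^2$ and outputs $Y_1=X_1$, $Y_2=X_2$, and
$Y_3=X_1+X_2\in\{0,1,2\}$. Without the hash, receiver 3 forces
$\kappa(0)\ge2/\log3>1.26$. Uncoded transmission gives $H(S_j|Y_j)=0$ for $j=1,2$, and
$H(S|Y_3)=1/2$. By Theorem~\ref{thm:L} with $\cD=\{3\}$, we have $\kappa(1/2)\le1$.

A separate scheme has two parts. The source code produces, for each nonempty
$\cI\subseteq\{1,2,3\}$, an index of rate $R_\cI$ for the receivers in $\cI$. It may
depend on $\phi$, and its decoders know the hash value. The channel code must reliably
carry independent uniform messages of these rates at bandwidth ratio $\kappa$. Let
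$R=\sum_\cI R_\cI$, and let $\rho_j=\sum_{\cI\ni j}R_\cI$ be the rate reaching receiver
$j$. We may suppose that $\kappa<3/2$.

Receiver 3 recovers two bits per symbol from its indices and the hash, so
$\rho_3\ge3/2$. The first two outputs are binary, so $\rho_1,\rho_2\le\kappa<3/2$. The
indices for receivers 1 and 2 form a Gray--Wyner network of total rate $R-R_{\{3\}}$.
Since $h=3/2$, Remark~2b places its rates in the Gray--Wyner region of $(S_1,S_2)$. Hence
$R-R_{\{3\}}\ge2$.

For $j=1,2$, the pair $(Y_j^N,Y_3^N)$ determines the channel input, and hence all the
messages with high probability. Each of $Y_j^N$ and $Y_3^N$ alone determines the messages
for $\{j,3\}$ and $\{1,2,3\}$ with high probability. Fano's inequality gives
\begin{align*}
n\bigl(R+R_{\{j,3\}}+R_{\{1,2,3\}}\bigr)
&\le H(Y_j^N,Y_3^N)+I(Y_j^N;Y_3^N)+o(n)\\
&=H(Y_j^N)+H(Y_3^N)+o(n)\le n\kappa\log6+o(n).
\end{align*}
Adding these inequalities for $j=1,2$ yields
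\begin{equation*}
2\kappa\log6\ge2\bigl(R-R_{\{3\}}\bigr)+\rho_3\ge\tfrac{11}{2}.
\end{equation*}
Every separate scheme therefore needs $\kappa\ge11/(4\log6)>1.06$.

\end{document}
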